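# The Price of Slack in Compressed Sensing with Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Jagatap and Hegde analyzed Langevin dynamics for compressed sensing with a *strongly smooth* generator, one that satisfies $\langle G(z)-G(z'),\nabla G(z)(z-z')\rangle\ge\alpha\|z-z'\|^2-\gamma$. We determine what the additive slack $\gamma$ costs. Normalize $G$ to be 1-Lipschitz on a latent ball of radius much larger than $\sqrt\gamma$. If $\alpha>1/\sqrt2$, the slack can be removed, and Langevin dynamics reaches any accuracy in logarithmically many steps. If $\alpha<1/\sqrt2$, the measurements still determine the signal, but efficient algorithms face an error floor. We identify this floor exactly as the value of an extremal problem for curves, and show that Langevin dynamics attains it. Improving on it by any constant factor takes exponentially many evaluations of $G$, and is NP-hard under randomized reductions when the weights of $G$ are known.

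## 1 Introduction

In a linear inverse problem one observes $y=Ax^*\in\mathbb R^m$ and seeks $x^*\in\mathbb R^n$, often with $m\ll n$. A generative prior postulates that $x^*=G(z^*)$ for a known network $G$ and a latent vector $z^*\in\mathbb R^d$ [1]. The number of measurements needed in this model is well understood. The computational side is harder, because the least-squares loss in $z$ is non-convex and some hypothesis on $G$ is required.

Nguyen, Jagatap and Hegde [2] proposed the hypothesis of $(\alpha,\gamma)$-*strong smoothness*:
$$\langle G(z)-G(z'),\nabla G(z)(z-z')\rangle\ge\alpha\|z-z'\|^2-\gamma\qquad\text{for all }z,z'.\tag{1.1}$$
Its distinctive feature is the slack $\gamma$. The slack exempts nearby pairs, so it appears to allow spurious local minima close to $z^*$.

Two guarantees are available under (1.1). The one in [2], for a Langevin algorithm called CS-SGLD, has no $\gamma$ in its final error. However, its running time depends on a Cheeger constant for which only an exponentially small lower estimate is given. The other is the elementary drift argument, which is fast but stops at distance $\sqrt{\gamma/\alpha}$ from $z^*$. We ask: *how accurately can an efficient algorithm recover the signal in the presence of slack?*

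For 1-Lipschitz generators on a large ball, our contributions are the following.

1. We show that $(\alpha,\gamma)$-strong smoothness essentially implies $(2\alpha^2-1,0)$-strong smoothness. For $\alpha>1/\sqrt2$, this gives recovery to any accuracy, with no Cheeger constant.
2. We define a dimension-free radius $\ell(\alpha,\gamma)$ and prove that CS-SGLD quickly reaches it. It equals $\sqrt{\gamma/\alpha}$ for $\alpha\le1/2$, is strictly smaller for $\alpha>1/2$, and vanishes like $(1/\sqrt2-\alpha)^{1/2}$ at the threshold.
3. We prove that no efficient algorithm reaches $(1-\epsilon)\ell(\alpha,\gamma)$ when $\alpha<1/\sqrt2$. This is unconditional for black-box algorithms, and holds for explicit networks unless $\mathsf{NP}=\mathsf{RP}$.

Thus the worst-case latent error of CS-SGLD is optimal, including its leading constant.

## 2 Prior work

Bora et al. [1] bounded the number of Gaussian measurements that suffice for a Lipschitz generator, and lower bounds followed in [3, 4]. Efficient recovery is known for networks with random weights, both by gradient methods [5, 6, 7] and by Langevin dynamics [8].

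For deterministic generators, Shah and Hegde [9] assume a projection oracle. Latorre et al. [10] prove that ADMM reaches a neighborhood of the solution for smooth near-isometries. The closest work is [2], whose iteration bound is $\widetilde O(d^3\beta^2\rho^{-4}\epsilon^{-2})$ at inverse temperature $\beta$, accuracy $\epsilon$ and Cheeger constant $\rho$. Inverting general ReLU networks is hard [11, 12], but those results do not impose near-isometry or (1.1).

With $z'=z^*$ fixed, (1.1) is the dissipativity condition used in the analysis of Langevin algorithms [13]. When $\gamma=0$ it is the restricted secant inequality, under which Guille-Escuret et al. [14] showed that gradient descent has the optimal *rate* in high dimension. Our question concerns the attainable *error*, and the answer relies on (1.1) holding for every $z'$. For curves with $\alpha=\gamma=0$, this two-point condition is the increasing-chord property of Larman and McMullen [15].

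Our lower bounds borrow some standard devices. Hiding a random direction by concentration on the sphere is used for approximately convex optimization in [16, 17]. Error-correcting codes [18] and repeated sampling around a digitization threshold [19] are familiar from hardness proofs for fixed points.

## 3 Recovery in the presence of slack

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $x_+=\max\{x,0\}$, and $C,c>0$ are absolute constants. We write $p_J$ for the mean of a function $p$ over an interval $J$.

### 3.1 Preliminaries

Let $\mathcal D=\mathcal B(0,R)\subset\mathbb R^d$ be a closed ball, where $R=\infty$ means $\mathbb R^d$. We observe $y=AG(z^*)$ and set $F(z)=\|y-AG(z)\|^2$. Unless stated otherwise, $A$ has independent $\mathcal N(0,1/m)$ entries. The generator $G:\mathcal D\to\mathbb R^n$ is continuously differentiable, and we use three hypotheses.

- **(H.1)** $G$ is 1-Lipschitz.
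- **(H.2)** $G$ satisfies (1.1) on $\mathcal D$, with $0<\alpha\le1$ and $\gamma>0$.
- **(H.3)** $\nabla G$ is $M$-Lipschitz.

For a $\kappa$-Lipschitz generator, apply our results to $G/\kappa$; the threshold becomes $\alpha=\kappa^2/\sqrt2$. The paper [2] also assumes that $G$ is bounded and has a lower Lipschitz bound. Boundedness is automatic on a finite ball, and the lower bound will follow from Theorem 1.

CS-SGLD proposes
$$z_{j+1}=z_j-\eta\nabla F(z_j)+\sqrt{2\eta/\beta}\,\xi_j,\qquad \xi_j\sim\mathcal N(0,I),$$
and rejects proposals outside $\mathcal D$. It also takes a cap on the step length as input. We set this cap to $2R$, so that it is inactive.

The error floor comes from a one-dimensional problem.

**Definition 3.1 (Profiles).** Let $I\supset[0,1]$ be an interval. An *$(\alpha,\gamma)$-profile* on $I$ is a measurable map $p$, defined at every point of $I$, into the unit ball of some $\mathbb R^K$, such that
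$$\langle p(t),p_J\rangle\ge\alpha-\gamma/|J|^2\tag{3.1}$$
for every compact interval $J\subset I$ of positive length and each endpoint $t$ of $J$. Its *value* is $V(p)=\langle p(0),p_{[0,1]}\rangle$. When $I$ is not mentioned, it is $\mathbb R$.

Condition (3.1) is (1.1) for a curve with velocity $p$. Think of the current iterate as $t=0$ and of $z^*$ as $t=1$. Then $V(p)\le0$ says that moving toward $z^*$ does not reduce the distance to $x^*$ to first order.

**Definition 3.2 (Error floor).** With $\inf\emptyset=\infty$, let
$$\Gamma(\alpha)=\inf\{\gamma:\text{some }(\alpha,\gamma)\text{-profile has }V(p)\le0\},\qquad \ell=\ell(\alpha,\gamma)=\sqrt{\gamma/\Gamma(\alpha)}.$$

### 3.2 Main results

We begin by showing that distant pairs constrain the nearby pairs that the slack exempts.

**Theorem 1 (Removing the slack).** Assume (H.1) and (H.2), and put $\theta=(\gamma/R^2)^{1/5}$. For all $z,z'\in\mathcal D$,
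$$\|G(z)-G(z')\|\ge(\alpha-C\theta)\|z-z'\|,$$
$$\langle G(z)-G(z'),\nabla G(z)(z-z')\rangle\ge(2\alpha^2-1-C\theta)\|z-z'\|^2.$$

If $\alpha$ is the cosine of an angle, then $2\alpha^2-1$ is the cosine of twice that angle. The threshold $1/\sqrt2$ is where the doubled angle stops being acute. Next we evaluate the floor.

**Proposition 3.1.** Let $\alpha_1=(2\sqrt2-1)/3\approx0.609$. The function $\ell$ is continuous in $\alpha$, and
$$\ell(\alpha,\gamma)=\begin{cases}\sqrt{\gamma/\alpha},&0<\alpha\le1/2,\\ 2\sqrt{\gamma(1-\alpha)},&1/2\le\alpha\le\alpha_1,\\ 0,&1/\sqrt2\le\alpha\le1.\end{cases}$$
For $\alpha_1\le\alpha<1/\sqrt2$,
$$4\sqrt{\gamma(1/\sqrt2-\alpha)}\le\ell(\alpha,\gamma)\le10\sqrt{\gamma(1/\sqrt2-\alpha)}.$$

**Theorem 2 (CS-SGLD reaches the floor).** Fix $\alpha\in(0,1]$ and $\epsilon\in(0,1)$. There are $\mu\in(0,1]$ and $R_0$, depending only on $\alpha$ and $\epsilon$, for which the following holds. Assume (H.1)–(H.3), $R_0\sqrt\gamma\le R<\infty$, and $m\ge C\mu^{-2}d\log(2+MR)$. Let $\Delta\in(0,R/2]$. If $\alpha\le1/\sqrt2$, assume also that $\Delta\ge\ell+\epsilon\sqrt\gamma$. Choose
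$$\eta=\frac\mu9,\qquad k=\Big\lceil\frac{36}{\mu^2}\log\frac R\Delta\Big\rceil,\qquad\beta\ge\frac{C(d+\log k)}{\mu^3\Delta^2}.$$
Then, with probability at least $1-e^{-c\mu^2m}-e^{-d}$, for all $z_0,z^*\in\mathcal B(0,R/4)$,
$$\|G(z_k)-x^*\|\le\|z_k-z^*\|\le\Delta.$$
For $\alpha>1/\sqrt2$ one may take $\mu=\alpha^2-1/2$ and $R_0=C\mu^{-5/2}$.

**Theorem 3 (Black-box lower bound).** Fix $0<\alpha<1/\sqrt2$ and $\epsilon\in(0,1)$. There are $n_0,M_0,R_0,c_0>0$, depending only on $\alpha$ and $\epsilon$, for which the following holds. Let $\gamma>0$, $d\ge2$, $n\ge d+n_0$ and $R_0\sqrt\gamma\le R\le\infty$. There is a distribution on pairs $(G,z^*)$ in which $G$ satisfies (H.1)–(H.3) with $M=M_0/\sqrt\gamma$, $G$ has lower Lipschitz constant at least $\alpha$, and $\|z^*\|\le R/4$.

For any randomized algorithm that evaluates $G$ and its derivatives at no more than $Q$ points, each of the following holds with probability at least $1-C(Q+1)e^{-c_0d}$.

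(a) Even if the algorithm is given $x^*$, its latent estimate satisfies $\|\hat z-z^*\|\ge(1-\epsilon)\ell$.

(b) Suppose it is given $A$ and $y$, where $A$ is any matrix independent of the instance and $n\ge4(d+m)$. Then its signal estimate $\hat x\in\mathbb R^n$ satisfies $\|\hat x-x^*\|\ge\alpha\ell/4$.

**Theorem 4 (Known weights).** Fix $0<\alpha<1/\sqrt2$, $\gamma>0$ and $\epsilon\in(0,1)$, and then any sufficiently large constants $M$ and $R$. Consider networks $G$ with rational weights and activations $x_+$ and $x_+^2$ that satisfy (H.1)–(H.3). Suppose that a randomized polynomial-time algorithm, given any such network and $x^*=G(z^*)$ with $\|z^*\|\le R/4$, finds $\hat z$ with $\|\hat z-z^*\|\le(1-\epsilon)\ell$ with probability at least $2/3$. Then $\mathsf{NP}=\mathsf{RP}$.

We make four comments. First, the floor is purely computational. For every $\alpha>0$ and large $R/\sqrt\gamma$, Theorem 1 and Lemma 4.3 below show that $O(\alpha^{-4}d\log(2+MR))$ measurements determine $z^*$ exactly.

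Second, on a finite ball the generators of Theorem 3 meet all the assumptions of the main theorem of [2], with constants independent of $d$. Below the threshold, the inverse Cheeger constant in that theorem therefore cannot be replaced by a polynomial in the other parameters.

Third, Theorem 2 allows $\beta=\infty$. So gradient descent also attains the floor, and the injected noise does not improve the worst-case error.

Fourth, the results have limits. They concern worst-case instances with $R\gg\sqrt\gamma$, and Theorem 2 keeps $z^*$ away from the boundary. For $\alpha_1<\alpha<1/\sqrt2$ the upper and lower bounds still meet at $\ell$, but we have no closed form for it. We make no empirical claim about trained networks.

## 4 Proof outline

We first prove Theorem 1 by comparing nearby points with one distant point. We then pass between generators and profiles in both directions. Restricting a generator to a line gives a profile, which yields Theorem 2. Conversely, any profile of negative value can be hidden inside a generator, which yields Theorem 3.

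Proposition 3.1, Theorem 4 and three auxiliary lemmas are proved in the appendices.

### 4.1 Comparison with a distant point

*Proof of Theorem 1.* The case $R=\infty$ follows by restricting to large balls, and the case $\theta>1$ is trivial. If $\|z-z'\|\ge\theta^2R$, then $\gamma\le\theta\|z-z'\|^2$. Both claims then follow from (1.1), Cauchy–Schwarz and $\alpha\ge2\alpha^2-1$.

Suppose that $0<\|z-z'\|<\theta^2R$, and put $S=\theta R$. Let $u$ be a unit vector parallel to $z-z'$, with its sign chosen so that $\langle u,z\rangle\le0$. Let $\zeta$ be the projection of $z+Su$ onto $\mathcal D$. Since $\|z+Su\|^2\le R^2+S^2$, we have $\|\zeta-z-Su\|\le S^2/(2R)\le\theta S$. Also $\|\zeta-z\|\le S$, so $h=(G(\zeta)-G(z))/S$ has norm at most 1.

Every $z''$ on the segment $[z,z']$ is within $\theta S$ of $z$. Therefore
$$\Big\|\frac{\zeta-z''}S-u\Big\|\le2\theta,\qquad\Big\|\frac{G(\zeta)-G(z'')}S-h\Big\|\le\theta.$$
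Apply (1.1) to the pair $(z'',\zeta)$ and divide by $S^2$. As $\gamma/S^2=\theta^3$, we get
$$\langle h,\nabla G(z'')u\rangle\ge\alpha':=\alpha-C\theta.$$

Let $a=\nabla G(z)u$, and let $b$ be the mean of $\nabla G(z'')u$ over the segment. Both lie in the unit ball and have inner product at least $\alpha'$ with $h$. Hence $\|b\|\ge\alpha'$ and
$$\langle a,b\rangle\ge\tfrac12\|a+b\|^2-1\ge2(\alpha')_+^2-1.$$
The left sides in the theorem are $\|b\|\,\|z-z'\|$ and $\langle a,b\rangle\|z-z'\|^2$. ∎

### 4.2 Convergence of CS-SGLD to the floor

The first lemma says that the sign of the value changes strictly at $\Gamma(\alpha)$.

**Lemma 4.1.** Let $0<\alpha<1/\sqrt2$. If $\gamma>\Gamma(\alpha)$, some $(\alpha,\gamma)$-profile has negative value. If $\gamma<\Gamma(\alpha)$, there is $\mu>0$ such that every $(\alpha,\gamma)$-profile has value at least $\mu$.

The second extends a profile from a long interval to the whole line, and lets us fade it to a constant.

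**Lemma 4.2 (Straightening).** Given $\gamma,\theta>0$, there are $S>2$ and $w:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-S/2,S/2]$, with the following property. Let $p$ be an $(\alpha,\gamma)$-profile on $[-S,S]$, and let $h=p_{[-S,S]}$. Then $\langle p(0),h\rangle$ and $\|h\|^2$ are at least $\alpha-\theta$. Moreover, for each $\lambda\in[0,1]$,
$$p^\lambda(t)=h+\lambda w(t)(p(t)-h)\quad(t\ne0),\qquad p^\lambda(0)=p(0)$$
defines an $(\alpha-\theta,\gamma)$-profile on $\mathbb R$.

The third is a standard property of Gaussian matrices.

**Lemma 4.3.** Assume (H.1) and (H.3). Let $\mathcal T$ be the closed convex hull of $\{\nabla G(z)u:z\in\mathcal D,\ \|u\|\le1\}$. If $0<\mu\le1$ and $m\ge C\mu^{-2}d\log(2+MR)$, then with probability at least $1-e^{-c\mu^2m}$,
$$|\langle Ax,Ax'\rangle-\langle x,x'\rangle|\le\mu/2\qquad\text{for all }x,x'\in\mathcal T.$$

*Proof of Theorem 2.* Put $\ell_0=0$ if $\alpha>1/\sqrt2$, and $\ell_0=\ell+\epsilon\sqrt\gamma/2$ otherwise. We first show that, for suitable $\mu$ and $R_0$,
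$$\langle G(z)-G(z^*),\nabla G(z)(z-z^*)\rangle\ge\mu\|z-z^*\|^2\quad\text{whenever }\|z-z^*\|\ge\ell_0.\tag{4.1}$$
For $\alpha>1/\sqrt2$ this follows from Theorem 1, with the stated constants.

Let $\alpha\le1/\sqrt2$. The number $\gamma'=\gamma/\ell_0^2$ depends only on $\alpha$ and $\epsilon$, and is less than $\Gamma(\alpha)$. By continuity, choose $\alpha'\in(0,\alpha)$ with $\gamma'<\Gamma(\alpha')$. Take $S$ from Lemma 4.2 for $\gamma'$ and $\theta=\alpha-\alpha'$.

Let $s=\|z-z^*\|\ge\ell_0$. If $s^2\ge2\gamma/\alpha$, then (1.1) gives (4.1) with constant $\alpha/2$. Otherwise, for large $R_0$, the points $z+t(z^*-z)$ with $|t|\le S$ lie in $\mathcal D$. By (1.1),
$$p(t)=\nabla G\big(z+t(z^*-z)\big)\,(z^*-z)/s$$
is an $(\alpha,\gamma/s^2)$-profile on $[-S,S]$, and $\gamma/s^2\le\gamma'$. Its straightening $p^1$ is an $(\alpha',\gamma')$-profile on $\mathbb R$ with the same value. Lemma 4.1 bounds this value below by a positive constant depending only on $\alpha$ and $\epsilon$. The left side of (4.1) equals $s^2V(p)$, so (4.1) follows. In this case we also decrease $\mu$ until $(1+4\eta)\ell_0\le\ell+\epsilon\sqrt\gamma$. Thus $(1+4\eta)\ell_0\le\Delta$ in both cases.

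The vector $(G(z)-G(z^*))/\|z-z^*\|$ belongs to $\mathcal T$. On the event of Lemma 4.3, we therefore have $\|\nabla F(z)\|\le3\|z-z^*\|$ everywhere, and
$$\langle\nabla F(z),z-z^*\rangle\ge\mu\|z-z^*\|^2\quad\text{whenever }\|z-z^*\|\ge\ell_0.$$
With probability at least $1-e^{-d}$, all $k$ Gaussian vectors satisfy $\|\xi_j\|\le3\sqrt{d+\log k}$. By the choice of $\beta$, each noise term then has norm at most $\eta\mu\Delta/4$.

Write $s_j=\|z_j-z^*\|$. If $s_j\ge\ell_0$, the gradient step multiplies this distance by at most $(1-2\eta\mu+9\eta^2)^{1/2}\le1-\eta\mu/2$. If $s_j<\ell_0$, the proposal is within $(1+3\eta)\ell_0+\eta\mu\Delta/4\le\Delta$ of $z^*$. In either case the proposal satisfies
$$s_{j+1}\le\max\{(1-\mu^2/36)s_j,\ \Delta\}.$$
By induction every proposal is within $R/2$ of $z^*$, so none is rejected. The choice of $k$ gives $s_k\le\Delta$. ∎

### 4.3 Construction of the hard generators

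Fix $\alpha<1/\sqrt2$ and $\epsilon$. The rescaling $G\mapsto sG(\cdot/s)$ preserves (H.1) and $\alpha$, multiplies $\gamma$ by $s^2$, and divides $M$ by $s$. We may therefore assume that $\gamma=\Gamma(\alpha)/(1-\epsilon/2)^2$, that is, $(1-\epsilon/2)\ell=1$.

By continuity of $\Gamma$ and Lemma 4.1, there is an $(\alpha',\gamma')$-profile $p$ with $\alpha<\alpha'<1/\sqrt2$, $\gamma'<\gamma$ and $V(p)<0$. Append a coordinate that is zero except at $t=0$, so that $\|p(0)\|=1$. This changes neither (3.1) nor the value. After a rotation, $p(0)=e_1\in\mathbb R^K$.

Choose $\theta\in(0,1)$ with
$$\alpha'-8\theta\ge(1+\theta)^2\alpha,\qquad\gamma'+4\theta\le\gamma,\tag{4.2}$$
and take $S,w,h,p^\lambda$ from Lemma 4.2 for $p$ restricted to $[-S,S]$.

We will place $p$ along a hidden axis and make the generator linear outside a cone around that axis. The linear region must widen as we move away from the axis, and a wide linear piece could violate (3.1). We avoid this by fading $p$ to the constant $h$ while the linear piece is still thin.

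Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. We will choose $N\ge1$ large and then $\tau\le\min\{\theta,\epsilon\}$ small. Put $\delta=\tau/(4N)$. Let $f$ be the convolution of $w(p-h)$ with a smooth probability density on $[-\tau,\tau]$. Then $f$ is smooth and compactly supported, and $\int\|f\|\le2S$. For $t\in\mathbb R$ and $r\ge1$, define
$$\chi=\phi\Big(\frac t{\delta r}\Big),\qquad\lambda=\phi\Big(\frac rN\Big),$$
$$g(t,r)=\chi e_1+(1-\chi)\big(h+\lambda f(t)\big),\qquad P(t,r)=\int_0^tg(s,r)\,ds.$$

**Lemma 4.4.** For suitable $N$ and $\tau$:

1. each $g(\cdot,r)$ is an $(\alpha'-5\theta,\gamma)$-profile;
2. $\|\partial_rP\|\le\theta$, and the second derivatives of $P$ are bounded;
3. $P(t,r)=te_1$ for $|t|\le\delta r$;
4. the first coordinate $P_1(\cdot,1)$ is negative at 1, and has a smallest zero $t^*$ in $(1,\infty)$.

*Proof.* (1) If $r\ge2N$, the values of $g(\cdot,r)$ lie on the segment $[e_1,h]$. By Lemma 4.2, any two points of this segment have inner product at least $\alpha'-\theta$.

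If $r\le2N$, then $\chi$ vanishes for $|t|\ge\tau$, and $h+\lambda f$ is the mollification of $p^\lambda$. Since $p^\lambda(0)=e_1$, the value $g(t,r)$ lies in the closed convex hull of $p^\lambda([t-\tau,t+\tau])$. Mollification changes the integral over an interval by at most $2\tau$, and the cutoff changes it by at most $4\tau$. So
$$\Big\|\int_J\big(g(\cdot,r)-p^\lambda\big)\Big\|\le6\tau\quad\text{for every interval }J.\tag{4.3}$$
Let $t$ be an endpoint of $J$, and let $|s|\le\tau$. Translating $J$ by $s$ changes $\int_Jp^\lambda$ by at most $2\tau$. Applying (3.1) to $p^\lambda$ on $J+s$ gives
$$\langle p^\lambda(t+s),g(\cdot,r)_J\rangle\ge\alpha'-\theta-\frac{\gamma'}{|J|^2}-\frac{8\tau}{|J|}\ge\alpha'-5\theta-\frac{\gamma}{|J|^2}.$$
Here we used $2/|J|\le1+1/|J|^2$ and (4.2). Taking convex combinations over $s$ proves (1).

(2) The derivatives $\partial_r\chi$ and $\partial_r^2\chi$ are $O(1/r)$ and are supported on $|t|\le2\delta r$. Hence $\int\|\partial_rg\|\,dt\le C\delta+CS/N$, which is at most $\theta$ for large $N$. In the same way, $\int\|\partial_r^2g\|\,dt$ is bounded uniformly in $r$. The remaining second derivatives of $P$ are $\partial_tg$ and $\partial_rg$, which are bounded for $r\ge1$.

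(3) In this range $\chi=1$.

(4) At $r=1$ we have $\lambda=1$, so (4.3) gives $P_1(1,1)\le V(p)+6\tau<0$ for small $\tau$. For large $t$, $\partial_tP_1(t,1)=\langle e_1,h\rangle>0$. Hence a zero exists. ∎

Let $v\in\mathbb R^d$ be a unit vector and $U:\mathbb R^{K-1}\to\mathbb R^{n-d}$ a linear isometry. Write
$$t=\langle z,v\rangle,\qquad z_\perp=z-tv,\qquad r=\sqrt{1+\|z_\perp\|^2}.$$
The hard instance is
$$G_{v,U}(z)=\frac1{1+\theta}\Big(z_\perp+P_1(t,r)\,v,\ \ U\big(P_2(t,r),\dots,P_K(t,r)\big)\Big),\qquad z^*=t^*v.$$

### 4.4 Completing the proof

*Proof of Theorem 3.* We first check the hypotheses on all of $\mathbb R^d$. Up to an isometry of the target, $(1+\theta)G_{v,U}$ is the map $H(z)=(z_\perp,P(t,r))$.

Fix $z$, and let $\widetilde H$ be the same map with $r$ frozen at its value at $z$. By Lemma 4.4(1), $\widetilde H$ is 1-Lipschitz and $(\alpha'-5\theta,\gamma)$-strongly smooth. Since $r$ is a 1-Lipschitz function of $z$, Lemma 4.4(2) gives
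$$H(z)=\widetilde H(z),\qquad\|H(z')-\widetilde H(z')\|\le\theta\|z-z'\|,\qquad\|\nabla H(z)-\nabla\widetilde H(z)\|\le\theta.$$
So $H$ is $(1+\theta)$-Lipschitz and $(\alpha'-8\theta,\gamma)$-strongly smooth. By (4.2), $G_{v,U}$ satisfies (H.1) and (H.2).

The Hessian of $r$ has norm at most 1, so Lemma 4.4(2) also gives (H.3) with a constant independent of $d$ and $n$. Theorem 1 with $R=\infty$ gives the lower Lipschitz constant $\alpha$. We take $n_0=K-1$, and $R_0$ large enough that $t^*\le R/4$.

Now choose $v$ and $U$ independently and uniformly. Since $P_1(t^*,1)=0$, the signal $x^*$ lies in $E=\{0\}\times\mathbb R^{n-d}$ and *does not depend on $v$*.

Call $z$ *uninformative* if $|\langle z,v\rangle|\le\delta\|z\|/2$. Such a point has $|t|<\delta r$. By Lemma 4.4(3), $G_{v,U}$ agrees near it with the fixed linear map $z\mapsto(z,0)/(1+\theta)$. By the spherical cap bound, any fixed point is uninformative with probability at least $1-2e^{-\delta^2d/8}$.

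Simulate the algorithm on its true input, but answer its queries using this linear map. The simulated queries and output are independent of $v$. Outside an event of probability $2Qe^{-\delta^2d/8}$, all the queries are uninformative, and then the real run coincides with the simulated one. It remains to bound the error of the simulated output.

(a) With probability at least $1-2e^{-\delta^2d/8}$, the output $\hat z$ is uninformative too. Then
$$\|\hat z-t^*v\|\ge t^*\sqrt{1-\delta^2/4}\ge(1-\epsilon)\ell,$$
because $t^*>(1-\epsilon/2)\ell$ and $\delta\le\epsilon$.

(b) The signal is uniform on a sphere in $E$. Its radius is $\|G(z^*)-G(0)\|\ge\alpha t^*\ge\alpha\ell/2$. Let $\Pi$ be the orthogonal projection onto $E\cap\ker A$, a subspace of dimension at least $3n/4$. With probability at least $1-Ce^{-cn}$, we have $\|\Pi x^*\|^2\ge\|x^*\|^2/2$.

Condition on $A$, the algorithm's randomness and $(I-\Pi)x^*$. These determine $y$, and hence the simulated output $\hat x$. The direction of $\Pi x^*$ is still uniform, so the cap bound gives $\|\Pi\hat x-\Pi x^*\|\ge\|\Pi x^*\|/\sqrt2$ with probability at least $1-Ce^{-cn}$. On both events, $\|\hat x-x^*\|\ge\|x^*\|/2\ge\alpha\ell/4$. ∎

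## A Properties of the error floor

Put $\sigma=1/\sqrt2$. The *mixture* of two profiles with weight $\lambda\in[0,1]$ is the orthogonal sum $(\sqrt{1-\lambda}\,p,\sqrt\lambda\,p')$. It is a profile whose parameters and value are the corresponding convex combinations. In particular, $\Gamma$ is convex.

*Proof of Proposition 3.1.* **Lower bounds on $\Gamma$.** Let $p$ be an $(\alpha,\gamma)$-profile with $V(p)\le0$. Put $a=p(0)$ and $b=p_{[0,1]}$. For $x\ge1$,
$$x-1\ge\int_0^x\langle a,p\rangle\ge\alpha x-\gamma/x.$$
Taking $x=1$ gives $\Gamma(\alpha)\ge\alpha$. For $1/2\le\alpha<1$, taking $x=1/(2-2\alpha)$ gives $\Gamma(\alpha)\ge1/(4-4\alpha)$.

Next, let $x>0$ and $W=\int_1^{1+x}p$. For $t\in[0,1]$, condition (3.1) on $[t,1+x]$ yields
$$\langle p(t),W\rangle\ge\alpha(x+1-t)-\frac\gamma x-\int_t^1\langle p(t),p(s)\rangle\,ds.$$
The last integral is at most 0 when $t=0$, and at most $1-t$ in general. Add the inequality for $t=0$ to its average over $t\in[0,1]$:
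$$\langle a+b,W\rangle\ge2\alpha x+\frac{3\alpha-1}2-\frac{2\gamma}x.$$
Since $\langle a,b\rangle\le0$, the left side is at most $\sqrt2\,x$. Therefore
$$(\sigma-\alpha)x+\gamma/x\ge(3\alpha-1)/4\qquad\text{for all }x>0.$$
For $\alpha\ge\sigma$ this fails at large $x$, so $\Gamma(\alpha)=\infty$. For $\alpha_1\le\alpha<\sigma$ the right side exceeds $1/5$, and minimizing over $x$ gives $\Gamma(\alpha)\ge1/(100(\sigma-\alpha))$.

**Upper bounds on $\Gamma$.** Define a map into $\mathbb R^2$ by
$$p=\begin{cases}e_2&\text{on }(0,1),\\ e_1&\text{on }[-\sigma,0]\cup[1,1+\sigma],\\ \sigma(e_1+e_2)&\text{elsewhere.}\end{cases}$$
Then $V(p)=0$. We claim that, for an interval $J$ of length $x$ with endpoint $t$,
$$\int_J\langle p(t),p\rangle\ge\min\{x-1,\ \sigma x-1/2\}.$$

- If $p(t)=\sigma(e_1+e_2)$, the integrand is at least $\sigma$.
- If $p(t)=e_2$, then $J$ meets at most one piece on which $p=e_1$. The integral is at least $\sigma(x-\sigma)=\sigma x-1/2$.
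- If $p(t)=e_1$, assume by symmetry that $t\in[-\sigma,0]$. If $J$ extends to the left, the integrand is at least $\sigma$. If it extends to the right and ends by $1+\sigma$, the integral is at least $x-1$. If it ends later, the integral is at least $\sigma x-\sigma+\sigma(1-\sigma)=\sigma x-1/2$.

By the AM–GM inequality, the claim implies that for $\alpha<\sigma$,
$$\Gamma(\alpha)\le\max\Big\{\frac1{4(1-\alpha)},\ \frac1{16(\sigma-\alpha)}\Big\}.$$
The first term is the maximum exactly when $\alpha\le\alpha_1$. In particular, $p$ is a $(1/2,1/2)$-profile. For $\alpha\le1/2$, the map $\sqrt{2\alpha}\,p$ is then an $(\alpha,\alpha)$-profile of value 0. This proves all the formulas.

Finally, $\Gamma$ is convex, finite and positive on $(0,\sigma)$, and tends to infinity at $\sigma$. So $\ell$ is continuous. ∎

*Proof of Lemma 4.1.* Choose $\alpha'\in(\alpha,\sigma)$. Let $a,b,h$ be unit vectors in the plane, with $a$ and $b$ on opposite sides of $h$ and $\langle a,h\rangle=\langle b,h\rangle=\alpha'$. Let $p_0$ equal $a$ at 0, $b$ on $(0,1)$, and $h$ elsewhere. For every $t$ and $J$,
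$$\int_J\langle p_0(t),p_0\rangle\ge\alpha'|J|-2.$$
So $p_0$ is an $(\alpha,\gamma_0)$-profile with $\gamma_0=1/(\alpha'-\alpha)$. Its value is $V_0=2\alpha'^2-1<0$.

If $\gamma>\Gamma(\alpha)$, take a profile of non-positive value with slack less than $\gamma$. Mixing in $p_0$ with a small weight gives the first claim.

If $\gamma<\Gamma(\alpha)$, choose $\lambda\in(0,1)$ with $(1-\lambda)\gamma+\lambda\gamma_0<\Gamma(\alpha)$. The mixture of any $(\alpha,\gamma)$-profile $p$ with $p_0$ must then have positive value. Hence $V(p)>\lambda|V_0|/(1-\lambda)$. ∎

## B Straightening a profile

*Proof of Lemma 4.2.* Set
$$w(t)=\min\Big\{1,\Big(1-\frac{\log|t|}{\log(S/2)}\Big)_+\Big\},\qquad w(0)=1.$$
The function $\log|t|$ has bounded mean oscillation [20], and truncation is 1-Lipschitz. So the mean of $|w-w_J|$ over any interval $J$ is $O(1/\log S)$. Below, $o(1)$ refers to $S\to\infty$ with $\gamma$ fixed, uniformly in everything else.

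If $J\subset[-S,S]$ has endpoint $t$, then
$$\int_J\big(\langle p(t),p\rangle-\alpha\big)\ge-\min\{2|J|,\gamma/|J|\}\ge-\sqrt{2\gamma}.$$
Splitting $[-S,S]$ at $t$ gives $\langle p(t),h\rangle\ge\alpha-\sqrt{2\gamma}/S$. Averaging over $t$ gives the same bound for $\|h\|^2$. Extend $p$ by the value $h$ outside $[-S,S]$. Then $h$ has inner product at least $\alpha-o(1)$ with every value and every mean of $p$.

Next, let $J\subset\mathbb R$ have an endpoint $t$ with $|t|\le S/2$. We claim that
$$\langle p(t),p_J\rangle\ge\alpha-\gamma/|J|^2-o(1).$$
For $J\subset[-S,S]$ this is (3.1). Otherwise $J'=J\cap[-S,S]$ has length at least $S/2$, and $p_J$ is a convex combination of $p_{J'}$ and $h$. Both have inner product at least $\alpha-o(1)$ with $p(t)$.

Finally, let $J$ be any interval, with endpoint $t$. The bound on the oscillation of $w$ gives
$$(p^\lambda)_J=(1-\lambda w_J)\,h+\lambda w_J\,p_J+o(1).$$
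The value $p^\lambda(t)$ is a convex combination of $p(t)$ and $h$, and it equals $h$ if $|t|>S/2$. Expanding the inner product and using the preceding bounds, we get
$$\langle p^\lambda(t),(p^\lambda)_J\rangle\ge\alpha-\gamma/|J|^2-o(1).$$
Take $S$ large enough that the error terms are at most $\theta$. ∎

## C Gaussian measurements

*Proof of Lemma 4.3.* We use the matrix deviation inequality [21]. For a bounded set $X\subset\mathbb R^n$ and $s\ge0$, with probability at least $1-e^{-s^2}$,
$$\sup_{x\in X}\big|\|Ax\|-\|x\|\big|\le\frac C{\sqrt m}\Big(\mathbb E\sup_{x\in X}|\langle\xi,x\rangle|+s\sup_{x\in X}\|x\|\Big),\qquad\xi\sim\mathcal N(0,I_n).$$
The set $\{\nabla G(z)u:z\in\mathcal D,\ \|u\|\le1\}$ is symmetric and lies in the unit ball. It has a $\delta$-net of size at most $(1+4MR/\delta)^d(1+4/\delta)^d$. By Dudley's entropy bound, its Gaussian width is at most $C\sqrt{d\log(2+MR)}$, and the same holds for its closed convex hull $\mathcal T$.

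Apply the inequality to $X=\mathcal T$ with $s=c\mu\sqrt m$. For suitable constants it gives $\big|\|Ax\|^2-\|x\|^2\big|\le\mu/4$ on $\mathcal T$. Since $(x\pm x')/2\in\mathcal T$, polarization completes the proof. ∎

## D Hardness for explicit networks

We use two published results.

- **List decoding [22].** Given $L\subset\mathbb F_q^2$ and $\nu\le q$, one can list all polynomials of degree less than $\nu$ whose graphs contain more than $\sqrt{\nu|L|}$ points of $L$, in deterministic time $\mathrm{poly}(q)$.
- **Unique solutions [23].** If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula with probability at least $2/3$, then $\mathsf{NP}=\mathsf{RP}$.

*Proof of Theorem 4.* **A rational curve.** Take the profile $g(\cdot,1)$ of Lemma 4.4, rescaled to the given $\gamma$. It is continuous, equals $e_1$ near 0, and is constant outside a compact set. Its first parameter is strictly larger than $\alpha$. So every sufficiently small uniform perturbation of it within the unit ball is still an $(\alpha,\gamma)$-profile.

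Choose a rational $t_0>(1-\epsilon/2)\ell$ just below the rescaled zero $t^*$. The integral of the first coordinate over $[0,t_0]$ is negative and as close to zero as we wish. Approximate the profile by a continuous piecewise linear map $\tilde g$ into the unit ball, with finitely many rational nodes and values. Keep it equal to $e_1$ near 0, and keep that integral negative and small. For a small rational $\omega>0$, the first coordinate of $(1-\omega)\tilde g+\omega e_1$ then has integral zero over $[0,t_0]$.

Let $\psi$ be the primitive of this last map with $\psi(0)=0$. It is a $C^1$ quadratic spline with rational data. It satisfies $\psi_1(t_0)=0$, and $\psi(t)=te_1$ for $|t|\le\delta$, for some rational $0<\delta\le\epsilon\ell/2$. For a unit vector $v$, define
$$G_v(z)=\big(z+(\psi_1(t)-t)v,\ \psi_2(t),\dots,\psi_K(t)\big),\qquad t=\langle z,v\rangle.\tag{D.1}$$
Up to an isometry of the target, this is $(z_\perp,\psi(t))$. So it satisfies (H.1)–(H.3) whenever $M$ is at least the Lipschitz constant of $\psi'$. Let $R\ge4t_0$ and $z^*=t_0v$. Then $x^*=G_v(z^*)$ is a rational vector that does not depend on $v$.

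**Encoding an assignment.** Consider a formula on $\nu$ variables with exactly one satisfying assignment. Let $q=O(\nu)$ be a power of 4 larger than $256\nu(R/\delta)^6$. Put $d=q^2$, and index the coordinates by $\mathbb F_q^2$. Regard the assignment as the coefficients of a polynomial of degree less than $\nu$, with graph $Y\subset\mathbb F_q^2$. Set $v=q^{-1/2}\mathbf 1_Y$.

Suppose that $\|z\|\le R$ and $|\langle z,v\rangle|\ge\delta$. For any threshold $s\in[\delta/(4\sqrt q),\delta/(2\sqrt q)]$, let $L=\{j:|z_j|\ge s\}$. Then $|L|\le16qR^2/\delta^2$. The coordinates outside $L$ contribute at most $\delta/2$ to $|\langle z,v\rangle|$. By Cauchy–Schwarz and the choice of $q$,
$$|L\cap Y|\ge\frac{q\delta^2}{4R^2}>\sqrt{\nu|L|}.$$
So the list decoder finds the assignment from $L$.

From the formula alone, we can build in polynomial time a Boolean circuit that takes $\mathbf 1_L$, runs the decoder, and tests each candidate against the formula. It outputs $\mathbf 1_Y$ if it finds the assignment, and the zero vector otherwise.

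**Building the network.** Split the interval of thresholds into $2d+1$ equal windows. For each window, build a subnetwork with three stages.

1. Apply to each $|z_j|$ a linear ramp that is 0 below the window and 1 above it.
2. Feed the results to a ReLU implementation of the Boolean circuit, and divide its output by $\sqrt q$ to obtain $\tilde v$.
3. Evaluate (D.1) with $\tilde v$ in place of $v$.

In the third stage, $\psi(t)-te_1$ is a fixed linear combination of squared ReLUs. The product of a bit $b$ and a number $|x|\le B$ is computed as $(x+Bb-B)_+-(-x+Bb-B)_+$, where $B\ge2R$ is a fixed integer.

For every $z\in\mathcal D$, at least $d+1$ windows contain no $|z_j|$ in their interior. For such a window the circuit receives Boolean inputs, so $\tilde v\in\{0,v\}$, and $\tilde v=v$ whenever $|\langle z,v\rangle|\ge\delta$. If $|\langle z,v\rangle|<\delta$, both choices of $\tilde v$ give $(z,0)=G_v(z)$.

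Thus a strict majority of the subnetworks output $G_v(z)$ exactly. Their coordinatewise median, which a ReLU sorting network computes, equals $G_v$ on all of $\mathcal D$. The whole network has rational weights and is constructed in polynomial time without knowing $v$.

**The reduction.** Give this network and $x^*$ to the assumed algorithm. If $\|\hat z-z^*\|\le(1-\epsilon)\ell$, then $\|\hat z\|\le R$ and
$$\langle\hat z,v\rangle\ge t_0-(1-\epsilon)\ell\ge\epsilon\ell/2\ge\delta.$$
Thresholding $\hat z$ and list decoding therefore returns the satisfying assignment. By [23], $\mathsf{NP}=\mathsf{RP}$. ∎
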